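\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\dd}{\boldsymbol{\delta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bm}{\boldsymbol{\mu}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{\bf Real-time detection of a change-point after variable selection: the optimal delay for every error density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
A linear model with many explanatory variables is often monitored through the few variables selected on the historical data. We determine what this costs in detection delay, for every error density $f$, without any condition of symmetry, smoothness, shape or moments. The answer involves two moduli of smoothness $I_1$ and $I_2$ of $\sqrt f$. For a small change of size $\rho$, which may affect discarded variables, the optimal delay after selection is of order $L/I_2(\rho)$, where $L$ is a logarithmic confidence term. If all $p$ variables are observed and are standard Gaussian, and $s$ coefficients change, it is of order $\min\{L/I_2(\rho),\,[L+s\log(1+\sqrt{pL}/s)]/I_1(\rho)\}$. The constants do not depend on $f$. In particular, for exponential errors selection costs nothing and the delay is $L/\rho$ in every dimension. We construct stopping times which control the false alarm probability in finite samples over an infinite horizon, and which attain these delays without knowing $f$ or the coefficients once the history is long enough. For log-concave errors, learning $f$ requires a history of order $I_2(\rho)^{-5/4}$ at most, and the exponent $5/4$ cannot be lowered.\\[4pt]
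\textbf{Keywords:} real-time change-point detection; asymmetric error; variable selection; minimax delay; Hellinger distance.\\
\textbf{Subject Classifications:} 62L10; 62J05; 62C20; 62G10}

\section{Introduction}

Suppose that a linear model has been fitted on $m$ historical observations and that new observations then arrive one at a time. We want to raise an alarm soon after the coefficients change, while keeping the probability of a false alarm below $\alpha$. The classical procedures, due to \cite{CSW} and \cite{HHKS}, use cumulative sums of least squares residuals. For models with many variables, \cite{C15,C18} first selects variables by the adaptive LASSO. To accommodate asymmetric errors as well, \cite{C20} cumulates expectile scores, over all variables or over the selected ones. For a fixed number $p$ of variables she obtains the null limit and the consistency of both tests, and she compares detection delays by simulation, under Gaussian and exponential errors.

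That work raises two questions. The first is how fast a change can be detected when the error law is asymmetric and unknown. The second is what is lost by selection, since a variable which was irrelevant in the past may become relevant later. For a standard Gaussian design, the expectile score of the selected variables remains centered after such a change, however large the change is. The hypothesis of Theorem 3.4 of \cite{C20} excludes this case.

We answer both questions, up to constant factors, for every error density $f$. Let $\rho$ be the size of the change and $L$ the logarithm of the monitoring horizon divided by $\alpha$. The optimal delays with the selected variables and with all variables are
\begin{equation}\label{main}
D_{\rm sel}\asymp\frac{L}{I_2(\rho)},\qquad
D_{\rm all}\asymp\min\left\{\frac{L}{I_2(\rho)},\ \frac{L+s\log(1+\sqrt{pL}/s)}{I_1(\rho)}\right\}.
\end{equation}
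Here $s$ is the number of coefficients that change, and $I_1$, $I_2$ are squared moduli of smoothness of $\sqrt f$ of orders one and two. The lower bounds apply even when $f$ and the historical coefficients are known. The upper bound for $D_{\rm sel}$ holds for a large class of designs, which includes all centered log-concave ones. The formula for $D_{\rm all}$ is for the standard Gaussian design.

Let us situate these results. For Gaussian errors and a sample of fixed size, the detection boundary in sparse regression was found by \cite{ITV} and \cite{ACP}; see \cite{CCCTW} for non-asymptotic bounds. That rate is the Gaussian case of $D_{\rm all}$ with $L$ constant. The numerator of the second term of $D_{\rm all}$, and the use of thresholded quadratic statistics to reach it, come from the Gaussian sequence model (\citealp{CCT,LGS}). Online procedures in high dimension are given by \cite{CWS} and \cite{Moen}. \cite{BKL} detect a change of the regression function through its effect on the law of the residuals. For non-regular errors, recent optimality results concern estimation. \cite{WG} attain the first-order Hellinger modulus for the center of an unknown symmetric log-concave density, and \cite{CS} do so in regression, up to logarithmic factors. We know of no earlier determination of the optimal delay, or of the detection boundary, for an arbitrary error density.

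The main tool is a new inequality, Proposition \ref{diss}: adding independent noise to any density lowers $I_1$ by a constant multiple of $I_2$. We turn it into a test statistic by means of the variational formula of \cite{DV}. This statistic is a non-local and bounded analogue of the score of \cite{Hyv}, which \cite{Wu} used for change detection between smooth densities. For smooth $f$, it is also related to the classical test of neglected heterogeneity (\citealp{Chesher}).

The paper has the following plan. Section \ref{s2} gives the model, the two moduli and two auxiliary results. Section \ref{s3} introduces two test statistics, establishes their optimality and studies the length of the historical period. Section \ref{s4} treats particular error laws. All proofs are in Section \ref{s5}.

\section{Preliminaries and models}\label{s2}

We begin with some notation. Vectors are in bold, $|\cdot|$ is the Euclidean norm or the cardinality, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ are the norm and the scalar product of $L^2(\R)$. A vector is $s$-sparse if it has at most $s$ non-zero components. Positive constants $c$, $C$ may vary from line to line and depend only on the number $a$ of assumption (A2) below. The same holds for the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, except in Section \ref{s4}, where $f$ is fixed.

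The model is
\[
Y_i=\X_i^\top\bb_i+\varepsilon_i,\qquad \X_i\in\R^p,\quad i\ge1 .
\]
The first $m$ observations, with $m$ even, are historical and have $\bb_i=\bb^0$. We test
\[
H_0:\ \bb_i=\bb^0\text{ for all }i\qquad\text{against}\qquad
H_1:\ \bb_i=\begin{cases}\bb^0,&i\le m+k^0,\\ \bb^1=\bb^0+\dd,&i>m+k^0,\end{cases}
\]
where $k^0\ge0$ and $\dd$ are unknown. We use the following assumptions.
\begin{description}
\item[(A1)] $(\X_i)$ and $(\varepsilon_i)$ are independent i.i.d.\ sequences, and $\varepsilon_i$ has a Lebesgue density $f$.
\item[(A2)] $\X_i$ is centered, with covariance matrix $\Sigma$; put $|\bt|_\Sigma^2=\bt^\top\Sigma\bt$. There is $a\in(0,1]$ such that, whenever $|\bt|_\Sigma=1$, we have $\E(\X_i^\top\bt)^4\le1/a$ and the law of $\X_i^\top\bt$ dominates $a$ times Lebesgue measure on some interval of length $a$.
\item[(A3)] $\X_i$ is a standard Gaussian vector.
\end{description}
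Every centered log-concave design satisfies (A2) with an absolute constant $a$, whatever $p$ and $\Sigma$ are (see Section 5 of \citealp{LV}). Under (A3) we take $a=1/3$. The design is random here, whereas it is deterministic in \cite{C20}. The \emph{size} of the change is $\rho=|\dd|_\Sigma>0$.

Fix $\alpha\in(0,1/4]$ and an integer $K\ge m$, and put
\[
L=\log(2K/\alpha),\qquad \psi(s,q)=L+s\log\big(1+\sqrt{qL}/s\big).
\]
We say that a stopping time $\widehat k$ \emph{has delay at most $d$} over a set of changes if
\[
\PP_{H_0}[\widehat k<\infty]\le\alpha\qquad\text{and}\qquad \PP_{H_1}[\widehat k>k^0+d]\le e^{-L}
\]
for all $k^0\le K$ and all $\dd$ in the set. Our procedures are open-end and do not use $K$.

Let $\nu_f$ be the probability measure with density $(2\pi)^{-1}|{\cal F}\sqrt f|^2$, where ${\cal F}$ is the Fourier transform on $L^2(\R)$. The two moduli are
\[
I_j(\lambda)=I_j(f,\lambda)=\int\Big(\frac{\lambda^2\xi^2}{1+\lambda^2\xi^2}\Big)^j\nu_f(d\xi),\qquad j=1,2 .
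\]
They are positive and increasing in $\lambda>0$, and they tend to $0$ with $\lambda$. Moreover,
\begin{equation}\label{basic}
I_1^2\le I_2\le I_1\le 1,\qquad I_j(t\lambda)\le t^{2j}I_j(\lambda)\quad\text{for }t\ge1 .
\end{equation}
Let $R_\lambda$ denote convolution with $(2\lambda)^{-1}e^{-|x|/\lambda}$. Its Fourier multiplier is $(1+\lambda^2\xi^2)^{-1}$, so
\[
I_1(\lambda)=1-\langle\sqrt f,R_\lambda\sqrt f\rangle,\qquad I_2(\lambda)=\|\sqrt f-R_\lambda\sqrt f\|^2 .
\]
Thus $I_1(\lambda)$ is an average squared Hellinger distance between $f$ and its shifts of order $\lambda$.

To an observer who sees only the residuals, a change replaces $f$ by $f*G$, where $G$ is the law of $\X_i^\top\dd$. The next two results describe the effect of this convolution.

\begin{lemma}\label{conv}
Let $f$ be a density, $G$ a probability measure and $\lambda>0$.
\begin{description}
\item[(i)] $I_2(f*G,\lambda)\le25\,I_2(f,\lambda)$.
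\item[(ii)] If $G$ is centered with fourth moment $\mu_4\lambda^4$, then $\|\sqrt{f*G}-\sqrt f\|\le2(1+\sqrt{\mu_4})\sqrt{I_2(f,\lambda)}$.
\end{description}
\end{lemma}

\begin{proposition}\label{diss}
There is an absolute constant $c_0\in(0,1]$ with the following property. If a probability measure $G$ dominates $\gamma$ times the uniform law on an interval of length $\lambda$, then for every density $f$,
\[
I_1(f,\lambda)-I_1(f*G,\lambda)\ \ge\ c_0\,\gamma\,I_2(f,\lambda).
\]
\end{proposition}

\section{Test statistics}\label{s3}

We call observations $1,\dots,m/2$ the \emph{training data}. From them we compute, by any method, an estimator $\widehat\bb$, a density estimator $\widehat f$, and a set $S$ of variables containing the support of $\widehat\bb$. For instance, $\widehat\bb$ may be the adaptive LASSO expectile estimator. Only the variables in $S$ are measured afterwards. The accuracy of the training step is
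\[
\Delta_m=\big\|\sqrt{\widehat f}-\sqrt f\big\|^2+I_2\big(|\widehat\bb-\bb^0|_\Sigma\big).
\]

At monitoring time $k$, we compare the last $n$ observations with the last $n$ historical ones. The window length $n$ ranges over the powers of two not exceeding $\min(k,m/2)$. For $i=1,\dots,n$, let $e_i$, $\mathbf x_i$ be the residual $Y-\X^\top\widehat\bb$ and the vector $\X$ of observation $m+k+1-i$. Let $\tilde e_i$, $\tilde{\mathbf x}_i$ be those of observation $m+1-i$.

The scale $\lambda$ ranges over a fixed set $\Lambda$ of at most $m$ integer powers of two. We call $\rho$ \emph{admissible} if $\Lambda$ meets $(a\rho/4,a\rho/2]$. With $m$ consecutive powers, the admissible sizes form an interval whose endpoints have ratio $2^m$. Finally, put $\ell_k=\log(m^3k(k+1)/\alpha)$ and $0/0=0$.

\subsection{Test statistic based on the residuals}

With $\eta=c_0a^2/1536$, define
\[
g_\lambda=(1-\eta)\sqrt{\widehat f}+\eta R_{2\lambda}\sqrt{\widehat f},\qquad V_\lambda=\frac{R_\lambda g_\lambda}{g_\lambda}-1 .
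\]
The statistic and the stopping time are
\[
\Xi(k,n,\lambda)=\frac{\sum_{i=1}^n[V_\lambda(e_i)-V_\lambda(\tilde e_i)]}{\big(\sum_{i=1}^n[V_\lambda(e_i)-V_\lambda(\tilde e_i)]^2\big)^{1/2}},\qquad
\widehat k_m=\inf\Big\{k\ge1:\ \max_{n,\lambda}\Xi(k,n,\lambda)>\sqrt{2\ell_k}\Big\}.
\]

\begin{theorem}\label{T1}
\textbf{(i)} Under (A1) and $H_0$, we have $\PP[\widehat k_m<\infty]\le\alpha$, for all $m$ and $p$ and any training method.

\noindent\textbf{(ii)} There are constants $c$, $C$ such that the following holds under (A1), (A2) and $H_1$. Suppose that $k^0\le K$, that $\rho$ is admissible and that $D=CL/I_2(\rho)$ satisfies $D\le m/2$. Then, on the event
\begin{equation}\label{acc}
\Delta_m\le c\,I_2(\rho),
\end{equation}
we have $\PP[\widehat k_m>k^0+D\mid\text{training data}]\le e^{-L}$.
\end{theorem}

The dimension $p$ does not appear in the delay. The change may be dense and may lie entirely outside $S$. The selection need not recover the support of $\bb^0$.

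\subsection{Test statistic based on the residuals and the explanatory variables}

When the change affects variables in $S$, their values can speed up detection. Let $q=|S|$ and let
\[
\widehat\sigma_\lambda=\lambda\,\frac{\big(R_\lambda\sqrt{\widehat f}\,\big)'}{R_\lambda\sqrt{\widehat f}} .
\]
This is a smoothed score; \cite{GLPV} use a related one for location estimation. For signs $\chi\in\{-1,1\}^n$, put
\[
\T^\chi=\frac{\sum_{i=1}^n\chi_i\big[\widehat\sigma_\lambda(e_i)\,\mathbf x_{i,S}-\widehat\sigma_\lambda(\tilde e_i)\,\tilde{\mathbf x}_{i,S}\big]}{\big(\sum_{i=1}^n[\widehat\sigma_\lambda(e_i)^2+\widehat\sigma_\lambda(\tilde e_i)^2]\big)^{1/2}}\in\R^q ,
\]
and write $\T$ when all signs are $+1$. For $t\in\{0,\dots,m-1\}$, let $F_t(\mathbf x)=(\sum_j(|x_j|-t)_+^2)^{1/2}$ be the distance from $\mathbf x$ to the cube $[-t,t]^q$. The randomization p-value of $F_t(\T)$ is
\[
P(k,n,\lambda,t)=2^{-n}\big|\{\chi:\ F_t(\T^\chi)\ge F_t(\T)\}\big| .
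\]
Let $\widehat k^*_m$ be the smaller of $\widehat k_m$ and the first $k$ at which one of these p-values is at most $e^{-\ell_k}$.

\begin{theorem}\label{T2}
\textbf{(i)} Under (A1) and $H_0$, we have $\PP[\widehat k^*_m<\infty]\le\alpha$.

\noindent\textbf{(ii)} There are absolute constants $c$, $C$ such that the following holds under (A1), (A3) and $H_1$. Suppose that $k^0\le K$, that $\rho$ is admissible and that $\dd$ is $s$-sparse. Put
\[
D=C\min\{L/I_2(\rho),\ \psi(s,q)/I_1(\rho)\}.
\]
On the event that (\ref{acc}) holds, $S$ contains the support of $\dd$ and $D\le m/2$, we have $\PP[\widehat k^*_m>k^0+D\mid\text{training data}]\le e^{-L}$.
\end{theorem}

\subsection{Optimality of the delays}

In the next theorem, the stopping time may be randomized and may depend on $f$, $\bb^0$, $\rho$ and $s$.

\begin{theorem}\label{T3}
There are constants $c$, $C$ such that the following holds under (A1), when $K\ge C$ and $I_2(\rho)\le c$.

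\noindent\textbf{(i)} Assume (A2). Let the $j$-th variable be non-degenerate and independent of the others, with $\beta^0_j=0$. Consider a stopping time which makes no use of this variable after time $m$, on an event of probability at least $1/2$ determined by the historical data. If it has delay at most $d$ for a change of size $\rho$ in the $j$-th coefficient, then
\[
d\ge\min\{\sqrt K,\ cL/I_2(\rho)\}.
\]
\textbf{(ii)} Assume (A3) and $1\le s\le p$. If a stopping time has delay at most $d$ over the $s$-sparse changes of size $\rho$, then
\[
d\ge\min\{\sqrt K,\ cL/I_2(\rho),\ c\,\psi(s,p)/I_1(\rho)\}.
\]
\end{theorem}

Taking $\widehat f=f$ and $\widehat\bb=\bb^0$ in Theorems \ref{T1} and \ref{T2} gives matching upper bounds, and hence our main result.

\begin{corollary}\label{cor}
Assume (A1), (A3), $K\ge m^2$ and $CL/m\le I_2(\rho)\le c$. Over the $s$-sparse changes of size $\rho$, the least possible delay is of the order of $D_{\rm all}$ in (\ref{main}). If $\bb^0$ has a zero component and only the variables in its support are monitored, the least possible delay is of the order of $D_{\rm sel}$. The constants are absolute. For admissible $\rho$, on the event (\ref{acc}), these orders are attained by $\widehat k^*_m$ with $S=\{1,\dots,p\}$ and by $\widehat k_m$, respectively.
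\end{corollary}

The proofs concern a single window, so they also solve the problem with a sample of fixed size. Let $f$ and $\bb^0$ be known, $I_2(\rho)\le c$, and let $L\ge C$ be arbitrary. Then $D_{\rm all}$ is the order of the sample size needed to test $\dd=\mathbf 0$ against $s$-sparse vectors of norm $\rho$, with both error probabilities at most $e^{-L}$. For the upper bound, the historical observations are simulated.

\subsection{Length of the historical period}

It remains to say when the accuracy condition (\ref{acc}) holds.

\begin{proposition}\label{hist}
\textbf{(i)} Assume (A1) and (A2), with $f$ and $a$ fixed and $p$ possibly depending on $m$. Compute $\widehat\bb$ on one half of the training data, and suppose that $|\widehat\bb-\bb^0|_\Sigma\to0$ in probability. Let $\widehat f$ be the histogram of the residuals of the other half, with bin width $h_m\to0$ and $mh_m\to\infty$. Then $\Delta_m\to0$ in probability, for every density $f$.

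\noindent\textbf{(ii)} Assume (A1) and (A3), and fix $s_0\ge1$. There is a training method with $|S|\le s_0$ which has the following property. Let $\bb^0$ be $s_0$-sparse with $|\bb^0|\le m$, and let $f$ be log-concave with mean in $[-m,m]$ and standard deviation in $[1/m,m]$. Then, with probability at least $1-\exp(-m^{1/5})$,
\[
\Delta_m\le C\big(m^{-4/5}+s_0\log(pm)/m\big).
\]
\end{proposition}

By (i), for every density, condition (\ref{acc}) holds with probability tending to one when $\rho$ is fixed or decreases slowly enough. By (ii), for log-concave errors it suffices that
\[
m\gtrsim I_2(\rho)^{-5/4}+s_0\log(pm)/I_2(\rho).
\]
The method in (ii) searches over a net, and we do not claim that it is computationally efficient. The next result shows that the exponent $5/4$ is a property of the problem.

\begin{theorem}\label{T4}
Assume (A1) and (A3), with $p=1$ and $\bb^0=0$ known. Let $0<\epsilon\le1/9$, let $\rho$ be small enough in terms of $\epsilon$, and let $m\le\rho^{-5+9\epsilon}$. Consider a stopping time $\widehat k$ which uses only the responses after time $m$. Suppose that its false alarm probability is at most $1/4$ for all log-concave $f$ with mean in $[-1,1]$ and standard deviation in $[1/2,2]$. Then for one such $f$, and a change of size $\rho$ at $k^0=0$,
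\[
I_2(\rho)\ge c\rho^{4-\epsilon/2}\qquad\text{and}\qquad\PP[\widehat k>c\rho^{-4}]\ge1/2 .
\]
\end{theorem}

For $m$ of order $\rho^{-5+9\epsilon}$, the history is longer than $I_2(\rho)^{-(5-9\epsilon)/4}$, and yet the delay exceeds $1/I_2(\rho)$ by a power of $m$.

\section{Examples and applications}\label{s4}

For the Gamma law of shape $\kappa$, the function $\sqrt f$ is proportional to $x^{(\kappa-1)/2}e^{-x/2}$ on $x>0$. Hence $\nu_f$ has density proportional to $(1+4\xi^2)^{-(\kappa+1)/2}$. The Laplace law gives the same measure as $\kappa=3$, and a Gaussian $f$ gives a Gaussian $\nu_f$. Translating $f$ does not change $\nu_f$. Integration gives the following orders as $\rho\to0$, where $\psi=\psi(s,p)$.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
error law & $I_1(\rho)$ & $I_2(\rho)$ & $D_{\rm sel}$ & $D_{\rm all}$\\ \hline
exponential & $\rho$ & $\rho$ & $L/\rho$ & $L/\rho$\\
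Gamma, $0<\kappa<2$ & $\rho^\kappa$ & $\rho^\kappa$ & $L/\rho^\kappa$ & $L/\rho^\kappa$\\
Gamma, $2<\kappa<4$ & $\rho^2$ & $\rho^\kappa$ & $L/\rho^\kappa$ & $\min(L/\rho^\kappa,\psi/\rho^2)$\\
Laplace & $\rho^2$ & $\rho^3$ & $L/\rho^3$ & $\min(L/\rho^3,\psi/\rho^2)$\\
Gaussian; Gamma, $\kappa>4$ & $\rho^2$ & $\rho^4$ & $L/\rho^4$ & $\min(L/\rho^4,\psi/\rho^2)$\\ \hline
\end{tabular}
\end{center}

The two error laws simulated in \cite{C20} behave very differently. With exponential errors, the residuals alone detect every change as fast, in order, as any procedure that observes all the variables. The delay $L/\rho$ is also much shorter than the scale $\rho^{-2}$ on which a cumulative sum of expectile scores reacts, since over $k$ observations such a sum has drift $O(k\rho)$ and fluctuations of order $\sqrt k$. With Gaussian errors, discarding a variable can raise the delay from $\psi/\rho^2$ to $L/\rho^4$.

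In general, Corollary \ref{cor} gives the cost of selection as
\[
\frac{D_{\rm sel}}{D_{\rm all}}\asymp\max\Big\{1,\ \frac{L\,I_1(\rho)}{\psi(s,p)\,I_2(\rho)}\Big\}.
\]
The inequality $I_2\ge I_1^2$ has two consequences, valid for every error density. First, selection is free as soon as $\psi(s,p)\ge L/I_1(\rho)$, which is the case for dense changes in high enough dimension. Second, $D_{\rm sel}\lesssim L/I_1(\rho)^2$. Apart from the factor $L$, selection therefore at most squares the optimal delay $L/I_1(\rho)$ of a model with a single observed variable.

\section{Proofs}\label{s5}

By a change of scale, each argument involving a scale $\lambda$ is carried out with $\lambda=1$. Write $R=R_1$, and denote its kernel by $R(x)$. For $g\in L^2$, put
\[
\Phi(g)=\langle g,g-Rg\rangle,\qquad B(g)=\|g-Rg\|^2 .
\]
Since $Rg-(Rg)''=g$, every $w$ in the Sobolev space $H^1$ satisfies
\begin{equation}\label{pyth}
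\|g-w\|^2+\|w'\|^2=\Phi(g)+\|w-Rg\|^2+\|(w-Rg)'\|^2 .
\end{equation}
For a probability measure $G$, put $g^G=(g^2*G)^{1/2}$. The triangle inequality in $L^2(G)$ gives $\|g^G-\tilde g^G\|\le\|g-\tilde g\|$.

Let $u=\sqrt f$, $v=Ru$, $\sigma=v'/v$ and $b_j=I_j(1)$. Because $u\ge0$, we have $v>0$ and $|\sigma|\le1$. Also $v\in H^2$ and
\[
v-v''=u,\qquad b_2=B(u)=\|v''\|^2,\qquad b_1=\Phi(u)=b_2+\|v'\|^2 .
\]
Integrating the derivative of $v'^3/v$ gives $\int v^2\sigma^4=3\int v\sigma^2v''$. We obtain the inequality of \cite{LionsV},
\begin{equation}\label{LV}
\|v\sigma^2\|\le3\sqrt{b_2}.
\end{equation}
Finally, Taylor's formula for $v$ and $\|u-v\|^2=b_2$ give
\begin{equation}\label{taylor}
u(y-z)=v(y)-zv'(y)+r(y,z),\qquad\|r(\cdot,z)\|\le(1+z^2/2)\sqrt{b_2}.
\end{equation}

\bigskip\noindent{\bf Proof of Lemma \ref{conv}.}
(i) Let $w=v^G$. Differentiating $w^2=v^2*G$ twice gives $ww'=(vv')*G$ and
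\[
ww''=(vv'')*G+\big[(v'^2)*G-w'^2\big].
\]
By the Cauchy--Schwarz inequality, the bracket lies between $0$ and $(v\cdot v\sigma^2)*G$. The same inequality then gives $|w''|\le(v'')^G+(v\sigma^2)^G$, so $\|w''\|\le4\sqrt{b_2}$ by (\ref{LV}). Therefore $\sqrt{B(u^G)}\le\|u^G-w\|+\|w''\|\le5\sqrt{b_2}$.

(ii) Let $\mu_2\le\sqrt{\mu_4}$ be the variance of $G$. Taking the $L^2(G)$ norm in $z$ in (\ref{taylor}) gives
\[
\|u^G-(v^2+\mu_2v'^2)^{1/2}\|\le(1+\sqrt{\mu_4}/2)\sqrt{b_2}.
\]
Moreover, $0\le(v^2+\mu_2v'^2)^{1/2}-v\le\mu_2v\sigma^2/2$. The claim follows from (\ref{LV}) and $\|v-u\|=\sqrt{b_2}$.
\hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Proposition \ref{diss}.}
The map $f\mapsto\iint R(x-y)\sqrt{f(x)f(y)}\,dx\,dy$ is concave and translation invariant. Hence $I_1(f,1)$ is convex in $f$ and does not increase under convolution. Let $U$ be the uniform law on $[-1/2,1/2]$. It follows that $\Phi(u^G)\le\gamma\Phi(u^U)+(1-\gamma)\Phi(u)$, and it suffices to prove
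\[
b_2\lesssim{\cal D},\qquad\text{where }{\cal D}=\Phi(u)-\Phi(u^U).
\]

Put $h=u^U$ and $w=v^U$. Let $\|\cdot\|_y$ and $\langle\cdot,\cdot\rangle_y$ refer to $L^2(J_y)$, with $J_y=[y-1/2,y+1/2]$. Then $h(y)=\|u\|_y$ and $w(y)=\|v\|_y$. Since $|\sigma|\le1$, we have $e^{-1}\le v(x)/w(y)\le e$ for $x\in J_y$. The number
\[
\kappa(y)=\frac{w'(y)}{w(y)}=\frac{\int_{J_y}v^2\sigma}{\int_{J_y}v^2}
\]
lies in $[-1,1]$. Consider three non-negative functions of $y$:
\begin{align*}
d_1&=\|u-v\|_y^2-(h-w)^2=2\big(hw-\langle u,v\rangle_y\big),\\
d_2&=\|v'\|_y^2-w'^2=\|v'-\kappa(y) v\|_y^2,\\
d_3&=(Rh-w)^2 .
\end{align*}
We have $\int(d_1+d_2)=\Phi(u)-\|h-w\|^2-\|w'\|^2$. Applying (\ref{pyth}) with $g=h$, we obtain
\begin{equation}\label{ddd}
\int(d_1+d_2+d_3)\le{\cal D},\qquad\text{while}\qquad b_2=\int d_1+\|h-w\|^2 .
\end{equation}

\emph{Step 1.} We show that, at every $y$,
\begin{equation}\label{step1}
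(h-w)^2\lesssim d_1+d_2+d_3+\kappa^4w^2 .
\end{equation}
One of the two halves of $J_y$ carries at least half of $\int_{J_y}u^2$, and $h\ge h(y)/\sqrt2$ on that half. Thus $Rh(y)\ge h(y)(1-e^{-1/2})/(2\sqrt2)\ge h(y)/8$. If $h(y)\ge16w(y)$, then $Rh(y)-w(y)\ge h(y)/16$, and so $(h-w)^2\le256\,d_3$.

Suppose now that $h(y)<16w(y)$, and let $h$, $w$, $\kappa$ stand for their values at $y$. Then
\[
\|u-(h/w)v\|_y^2=(h/w)\,d_1\le16\,d_1 .
\]
Fix a smooth probability density $\vartheta$ supported in $(-1/2,1/2)$ and put $\vartheta_y=\vartheta(\cdot-y)$. The last display gives $\int\vartheta_yu=(h/w)\int\vartheta_yv+O(\sqrt{d_1})$. On the other hand, $u=v-v''$ gives $\int\vartheta_yu=\int\vartheta_yv+\int\vartheta_y'v'$, and
\[
\int\vartheta_y'v'=\kappa\int\vartheta_y'v+O(\sqrt{d_2})=-\kappa\int\vartheta_yv'+O(\sqrt{d_2})=-\kappa^2\int\vartheta_yv+O(\sqrt{d_2}).
\]
We compare the two expressions for $\int\vartheta_yu$ and use $\int\vartheta_yv\ge w/e$. This gives $|h-w+\kappa^2w|\lesssim\sqrt{d_1}+\sqrt{d_2}$, which proves (\ref{step1}).

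\emph{Step 2.} We show that $\int\kappa^4w^2\lesssim\int d_2$. By Jensen's inequality, $\int\kappa^4w^2\le\|v\sigma^2\|^2$. Since $d_2$ is a weighted variance,
\[
d_2(y)=\frac1{2w(y)^2}\iint_{J_y\times J_y}v(x)^2v(x')^2\big(\sigma(x)-\sigma(x')\big)^2dx\,dx' .
\]
Two points at distance at most $1/2$ both lie in $J_y$ for a set of $y$ of measure at least $1/2$. Hence
\[
{\cal E}:=\iint_{|x-x'|\le1/2}v(x)^2\big(\sigma(x)-\sigma(x')\big)^2dx\,dx'\lesssim\int d_2 .
\]
Let $\bar\sigma=\sigma*\vartheta$. The numbers $\bar\sigma(x)-\sigma(x)$ and $\bar\sigma'(x)$ are the integrals of $\sigma(x')-\sigma(x)$ against $\vartheta(x-x')$ and $\vartheta'(x-x')$. Therefore $\|v(\bar\sigma-\sigma)\|^2+\|v\bar\sigma'\|^2\lesssim{\cal E}$. Using $v^2\sigma=(v^2)'/2$, an integration by parts and $|\bar\sigma|\le1$, we get
\[
\|v\bar\sigma^2\|^2=\int v^2\bar\sigma^3(\bar\sigma-\sigma)-\frac32\int v^2\bar\sigma^2\bar\sigma'\lesssim\|v\bar\sigma^2\|\sqrt{\cal E}.
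\]
As $|\sigma^2-\bar\sigma^2|\le2|\sigma-\bar\sigma|$, it follows that $\|v\sigma^2\|^2\lesssim{\cal E}$.

The two steps and (\ref{ddd}) give $b_2\lesssim{\cal D}$, with an absolute constant.
\hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Theorems \ref{T1}(i) and \ref{T2}(i).}
We condition on the training data. Under $H_0$, exchanging the two observations within any of the $n$ pairs preserves their joint law. Such an exchange changes the sign of the corresponding summand in the numerators of $\Xi$ and $\T$, and leaves the denominators unchanged. Hoeffding's inequality for random signs then gives $\PP[\Xi>\sqrt{2\ell_k}]\le e^{-\ell_k}$. The same invariance gives $\PP[P(k,n,\lambda,t)\le e^{-\ell_k}]\le e^{-\ell_k}$. At most $m^2(m+1)/2\le m^3$ tests are made at time $k$, and $\sum_km^3e^{-\ell_k}=\alpha$.
\hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Theorem \ref{T1}(ii).}
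We condition on the training data. Choose $\lambda\in\Lambda\cap(a\rho/4,a\rho/2]$ and rescale so that $\lambda=1$. Then $2/a\le\rho<4/a$ and $I_j(\rho)\asymp b_j$.

For $j=0,1$, put $\bt_j=\bb^j-\widehat\bb$, let $G_j$ be the law of $\X_i^\top\bt_j$, and let $h_j=u^{G_j}$. The residuals have density $h_0^2$ before the change and $h_1^2$ after it. If $c<1/16$, then (\ref{acc}) and (\ref{basic}) imply $|\bt_0|_\Sigma\le\rho/2$. Hence $\rho/2\le|\bt_1|_\Sigma\le3\rho/2$. By (A2), Proposition \ref{diss} applies to $G_1$ with $\gamma=a^2/6$:
\begin{equation}\label{drop}
\Phi(u)-\Phi(h_1)\ge c_0\gamma b_2 .
\end{equation}
Lemma \ref{conv}(ii), at the scale $|\bt_0|_\Sigma$, gives $\|h_0-u\|^2\lesssim\Delta_m$. With Lemma \ref{conv}(i), this yields
\begin{equation}\label{nodrop}
|\Phi(h_0)-\Phi(u)|\le\|h_0-u\|\big(\sqrt{B(h_0)}+\sqrt{B(u)}\big)\lesssim\sqrt{b_2\Delta_m}.
\end{equation}

Write $g=g_1$, $V=V_1$, $W=Rg/g=V+1$ and $\widehat u=\sqrt{\widehat f}$. As kernels, $R\le2R_2$ and $RR_2=\frac43R_2-\frac13R\le2R_2$. Thus $Rg\le2R_2\widehat u$, and $0<W\le M:=2/\eta$. Consider the self-adjoint operator $Ah=Wh-Rh$ on $L^2$. Its quadratic form is
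\[
Q(h)=\langle h,Ah\rangle=\frac12\iint R(x-y)g(x)g(y)\Big(\frac{h(x)}{g(x)}-\frac{h(y)}{g(y)}\Big)^2dx\,dy\ge0 .
\]
Since $R$ is a positive semi-definite operator, $0\le A\le M$. Also $Ag=0$. For any density $h^2$, the identity $Vh=Ah-(h-Rh)$ gives
\begin{equation}\label{mom}
\int Vh^2=Q(h)-\Phi(h),\qquad\int V^2h^2\le2MQ(h)+2B(h).
\end{equation}
Next, $\|g-u\|\le\|\widehat u-u\|+\eta\|u-R_2u\|\le\sqrt{\Delta_m}+4\eta\sqrt{b_2}$, so that
\begin{equation}\label{Q0}
Q(h_0)=Q(h_0-g)\le M\|h_0-g\|^2\le C\Delta_m/\eta+64\eta b_2 .
\end{equation}
Our choice of $\eta$ makes $64\eta=c_0\gamma/4$.

Take $n$ a power of two in $(D/2,D]$ and $k=k^0+n$. The variables $\zeta_i=V(e_i)-V(\tilde e_i)$ are i.i.d.\ and bounded by $M$. If the constant in (\ref{acc}) is small enough, (\ref{drop})--(\ref{Q0}) give
\[
\mu:=\E\zeta_i=Q(h_1)-Q(h_0)+\Phi(h_0)-\Phi(h_1)\ge Q(h_1)+c_0\gamma b_2/2 .
\]
By (\ref{mom}), (\ref{Q0}) and Lemma \ref{conv}(i), we also have $\E\zeta_i^2\lesssim Q(h_1)+b_2\lesssim\mu$. Bernstein's inequality shows that, with probability at least $1-2e^{-cn\mu}$, both $\sum\zeta_i\ge n\mu/2$ and $\sum\zeta_i^2\lesssim n\mu$. On this event, $\Xi\gtrsim\sqrt{n\mu}\gtrsim\sqrt{nb_2}$. Since $k+1\le2K$, we have $\ell_k\le5L$. The theorem follows when the constant in $D$ is large enough.
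\hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Theorem \ref{T2}(ii).}
We keep the scaling and the notation of the previous proof, and write $\psi=\psi(s,q)$. Let $c_1$ be a small absolute constant. If the first term of the minimum is the smaller one, or if $b_2>c_1b_1$, the claim follows from Theorem \ref{T1}, because $\psi\ge L$. We may therefore suppose that $b_2\le c_1b_1$, and that $nb_1/\psi$ exceeds a large constant, where $n\in(D/2,D]$ is a power of two and $k=k^0+n$. We may also suppose that $\Delta_m\le b_2$.

\emph{Step 1: moments of the score.} Put $\widehat v=R\widehat u$ and $\widehat\sigma=\widehat v'/\widehat v$, so that $|\widehat\sigma|\le1$. From $v\widehat\sigma-v'=\widehat\sigma(v-\widehat v)+(\widehat v-v)'$ we get $\|v\widehat\sigma-v'\|\le2\sqrt{b_2}$. Hence $\|v\widehat\sigma\|=\sqrt{b_1}+O(\sqrt{b_2})$.

Let $e=\varepsilon+\tau N$, where $N$ is standard normal and independent of $\varepsilon$, and $0\le\tau\le6/a$. Given $N$, the density of $e$ is $u(\cdot-\tau N)^2$. We insert (\ref{taylor}) and use $|v'|\le v$, $\E(v-\tau Nv')^2\ge v^2$ and $\E[N(v-\tau Nv')^2]=-2\tau vv'$. For $c_1$ small, this gives
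\begin{equation}\label{score}
\E[\widehat\sigma(e)^2\mid N]\lesssim(1+N^4)b_1,\qquad\E\widehat\sigma(e)^2\ge b_1/2,\qquad\E[\widehat\sigma(e)N]=-2\tau b_1+O(\sqrt{b_1b_2}).
\end{equation}
By the first bound and $|\widehat\sigma|\le1$, the $j$-th absolute moments of $\widehat\sigma(e)^2$, $\widehat\sigma(e)N$ and $\widehat\sigma(e)^2N^2$ are at most $C^jj!\,b_1$ for $j\ge2$.

Let $\bz_j=\bt_j/|\bt_j|$, taking any unit vector if $\bt_0=\mathbf 0$. Put $N_i=\bz_1^\top\mathbf x_i$ and $\tilde N_i=\bz_0^\top\tilde{\mathbf x}_i$. The pairs $(e_i,N_i)$ and $(\tilde e_i,\tilde N_i)$ have the above form, with $\tau=|\bt_1|$ and $\tau=|\bt_0|$. Let $\Omega$ be the event that, in both samples, the empirical means of the three variables above are within $b_1/8$ of their expectations. Bernstein's inequality gives $\PP[\Omega]\ge1-12e^{-cnb_1}$. On $\Omega$, the denominator $Z$ of $\T$ satisfies $Z^2\asymp nb_1$.

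\emph{Step 2: conditional law.} We condition on all the $e_i,N_i,\tilde e_i,\tilde N_i$, and work on $\Omega$. The components of $\mathbf x_i$ orthogonal to $\bz_1$, and those of $\tilde{\mathbf x}_i$ orthogonal to $\bz_0$, remain independent standard Gaussian. So for each $\chi$, the vector $\T^\chi$ is Gaussian with covariance ${\rm Id}-\Pi$, where $\Pi\ge0$ has trace at most $1$. Its mean is
\[
\bm^\chi=Z^{-1}\Big(\bz_1\sum_i\chi_i\widehat\sigma(e_i)N_i-\bz_0\sum_i\chi_i\widehat\sigma(\tilde e_i)\tilde N_i\Big)_S .
\]
When all signs are $+1$, relation (\ref{score}) and $\bt_1-\bt_0=\dd$ show that the mean is $\bm=-2nb_1Z^{-1}(\dd_S+\mathbf r)$, with $|\mathbf r|\le1/8+C\sqrt{c_1}\le|\dd|/4$. As $\dd$ is $s$-sparse and supported in $S$,
\begin{equation}\label{signal}
F_t(\bm)\ge c\sqrt{nb_1}-t\sqrt s .
\end{equation}
For uniform random signs, Hoeffding's inequality gives $|\bm^\chi|\lesssim\sqrt L$ with probability at least $1-4e^{-8L}$.

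\emph{Step 3: comparison of the two laws.} Let $\mathbf N$ be standard Gaussian in $\R^q$, and put $q_t=\E F_t(\mathbf N)^2\le qe^{-t^2/2}$. The even function $x\mapsto\E(|N+x|-t)_+^2$ has second derivative $2\PP[|N+x|>t]$, which is at most $2$, and at least $1$ when $|x|\ge t$. Thus
\[
q_t+F_t(\mathbf x)^2/2\le\E F_t(\mathbf N+\mathbf x)^2\le q_t+|\mathbf x|^2 .
\]
The function $F_t$ is $1$-Lipschitz. Replacing the covariance ${\rm Id}$ by ${\rm Id}-\Pi$ therefore changes its root mean square by at most $1$. By Gaussian concentration, $F_t$ is within $1+4\sqrt L$ of its root mean square with probability at least $1-2e^{-8L}$. Consequently,
\begin{equation}\label{sep}
F_t(\T)\ge\big(q_t+F_t(\bm)^2/2\big)^{1/2}-C\sqrt L,\qquad F_t(\T^\chi)\le\sqrt{q_t}+C\sqrt L .
\end{equation}
The first inequality fails with probability at most $2e^{-8L}$. The second, with random signs, fails with probability at most $6e^{-8L}$.

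Put $y=\sqrt{qL}/s$. Take $t=0$ if $y\le1$, and $t=\lceil2\sqrt{\log(1+y)}\,\rceil$ otherwise. In both cases $st^2+\sqrt{q_tL}+L\lesssim\psi$. In particular $t\le m-1$, since $m\ge nb_1$ and $nb_1/\psi$ is large. By (\ref{signal}), the first bound in (\ref{sep}) then exceeds the second. By Markov's inequality, except with probability $6e^{-3L}$, the proportion of signs violating the second bound is at most $e^{-5L}\le e^{-\ell_k}$. The test therefore rejects except with probability $12e^{-cnb_1}+2e^{-8L}+6e^{-3L}$. This is at most $e^{-L}$, because $L\ge2$.
\hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Theorem \ref{T3}.}
We may suppose that $d$ is an integer with $1\le d\le\sqrt K$. Among the multiples $k\le K$ of $d$, one satisfies $\PP_{H_0}[k<\widehat k\le k+d]\le\alpha d/K$. We place the change at $k^0=k$ and condition on $\{\widehat k>k\}$. In case (i), we also condition on the event that the $j$-th variable is not used. The conditioning event has probability at least $1/4$ and depends only on the past, whose law is the same under both hypotheses. We obtain a randomized test, based on the next $d$ observations, whose two error probabilities are at most $4\alpha/\sqrt K\le e^{-L/3}$.

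(i) This test distinguishes $f^{\otimes d}$ from $(f*G)^{\otimes d}$, where $G$ is the law of $\X_i^\top\dd$; the other variables are independent of the residuals. By Lemma \ref{conv}(ii), the Hellinger affinity of these two laws is at least $(1-CI_2(\rho))^d$. By the Cauchy--Schwarz inequality, it is at most the sum of the square roots of the two error probabilities, hence at most $2e^{-L/6}$. For $L$ large and $I_2(\rho)$ small, this gives $d\gtrsim L/I_2(\rho)$.

(ii) We rescale so that $\rho=1$ and use the second moment method. The likelihood ratio need not exist, so we truncate it; \cite{CS} use a similar device for an estimation lower bound. For $f(y)>0$, put
\[
l(y,z)=\min\{f(y-z)/f(y),\,16\},\qquad\bar l(y)=\E\,l(y,N),
\]
where $N$ is standard normal, with law $G$, and independent of $\varepsilon$. We need three estimates.

First, the lost mass $\eta_0=1-\E\,l(\varepsilon,N)$ satisfies
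\[
\eta_0=\E\int\big(f(y-N)-16f(y)\big)_+dy\le16\,\E\big\|\sqrt u(\cdot-N)-\sqrt u\big\|_{L^4}^4\lesssim b_2 .
\]
The last step uses $\|\sqrt u-\sqrt v\|_{L^4}^4\le\|u-v\|^2$, together with $\|(\sqrt v)'\|_{L^4}^4=\|v\sigma^2\|^2/16$ and (\ref{LV}).

Second, since $(x-1)^2\le25(\sqrt x-1)^2$ on $[0,16]$,
\[
\E\big(l(\varepsilon,N)-1\big)^2\le25\,\E\|u(\cdot-N)-u\|^2=50\int(1-e^{-\xi^2/2})\,\nu_f(d\xi)\lesssim b_1 .
\]

Third, $f\bar l\le f*G$, and the masses of these functions differ by $\eta_0$. So $\|(f\bar l)^{1/2}-u^G\|^2\le\eta_0$, and Lemma \ref{conv}(ii) gives $\E(\bar l(\varepsilon)-1)^2\le25\|(f\bar l)^{1/2}-u\|^2\lesssim b_2$. As $\E\bar l(\varepsilon)\le1$, we get $\E\bar l(\varepsilon)^2\le1+Cb_2$.

For unit vectors $\dd$, $\tilde\dd$, we expand $l(\varepsilon,\cdot)$ in Hermite polynomials, conditionally on $\varepsilon$. The term of degree $j\ge1$ carries the factor $(\dd^\top\tilde\dd)^j$, so
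\begin{equation}\label{herm}
\E\big[l(\varepsilon,\X^\top\dd)\,l(\varepsilon,\X^\top\tilde\dd)\big]\le1+Cb_2+Cb_1|\dd^\top\tilde\dd| .
\end{equation}
Let $\dd$, $\tilde\dd$ be independent, each with a uniformly random support of size $s$ and independent symmetric entries $\pm s^{-1/2}$ on it. The size of the overlap of the supports is hypergeometric, and it is dominated in convex order by the binomial law with parameters $s$ and $s/p$ (Theorem 4 of \citealp{Hoeff}). For $x=s\log(1+\sqrt{pL}/s)$, it follows that
\[
\E e^{x|\dd^\top\tilde\dd|}\le2\exp\Big(\frac{s^2}p\big(\cosh(x/s)-1\big)\Big)\le2e^{L/2}.
\]
Since $|\dd^\top\tilde\dd|\le1$, Jensen's inequality gives $\E\exp(t\psi(s,p)|\dd^\top\tilde\dd|)\le2e^{3tL/2}$ for $0\le t\le1$.

Let ${\cal L}$ be the average over $\dd$ of $\prod_i l(Y_i-\X_i^\top\bb^0,\X_i^\top\dd)$, the product being taken over the $d$ observations. Suppose that $d\le c\min\{L/b_2,\psi(s,p)/b_1\}$ with $c$ small. Then, by (\ref{herm}),
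\[
\E_{H_0}{\cal L}=(1-\eta_0)^d\ge e^{-L/24},\qquad\E_{H_0}{\cal L}^2\le2e^{L/12}.
\]
The measure ${\cal L}\,d\PP_{H_0}$ is bounded above by the mixture of the alternatives. Splitting $\E_{H_0}{\cal L}$ according to the decision of the test, we obtain
\[
e^{-L/24}\le\big(2e^{L/12}e^{-L/3}\big)^{1/2}+e^{-L/3}.
\]
This is false for large $L$.
\hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Proposition \ref{hist}.}
(i) The second term of $\Delta_m$ tends to zero in probability. Given $\widehat\bb$, the $n\asymp m$ residuals used for $\widehat f$ are i.i.d.\ with a density $f_m$, and Lemma \ref{conv}(ii) gives $f_m\to f$ in $L^1$, in probability. The conditional mean of $\widehat f$ is the average of $f_m$ over the bins, so it also tends to $f$ in $L^1$. For every $x_0>0$, the expected $L^1$ distance from $\widehat f$ to this mean is at most $((2x_0/h_m+2)/n)^{1/2}+2\int_{|x|>x_0}f_m$. Hence $\|\sqrt{\widehat f}-\sqrt f\|^2\le\int|\widehat f-f|\to0$ in probability.

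(ii) We use two known results.
\begin{itemize}
\item The log-concave densities with mean $0$ and variance $1$ can be covered by $\exp(Ct^{-1/2})$ Hellinger balls of radius $t$ (Theorem 4 of \citealp{KS}).
\item If a family of laws can be covered by $\exp(nt^2)$ Hellinger balls of radius $t$, with $nt^2\ge1$, then some estimator based on $n$ observations, with values in the family, has Hellinger error at most $Ct$ with probability at least $1-\exp(-nt^2)$ (\citealp{LeCam,Birge}).
\end{itemize}
A standardized log-concave density moves by $O(t)$ in $L^1$ under a shift by $t$ or a dilation by $e^t$. We may thus discretize the mean, the scale and the non-zero coefficients with mesh $m^{-C}$. For $t\ge m^{-1/2}$, the laws of $(\X_i,Y_i)$ under consideration are then covered by $\exp(Ct^{-1/2}+Cs_0\log(pm))$ balls of radius $t$. With the stated probability, we obtain an $s_0$-sparse $\widehat\bb$ and a density $\widehat f=\widehat u^2$ such that
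\[
H^2:=\E_N\|u(\cdot-rN)-\widehat u\|^2\lesssim m^{-4/5}+s_0\log(pm)/m,\qquad\text{where }r=|\widehat\bb-\bb^0| .
\]
Let $\tilde N$ be an independent copy of $N$. Then
\[
2I_2(r)\le2I_1(r)\le2\int(1-e^{-r^2\xi^2})\,\nu_f(d\xi)=\E\|u(\cdot-rN)-u(\cdot-r\tilde N)\|^2\le4H^2 .
\]
If $G$ is the law of $rN$, we also have $\|u^G-\widehat u\|\le H$, and $\|u^G-u\|^2\lesssim I_2(r)$ by Lemma \ref{conv}(ii). Hence $\Delta_m\lesssim H^2$.
\hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Theorem \ref{T4}.}
We add small kinks to a Gaussian density, at places which the history cannot reveal. Let $\phi$ and $\phi_\rho$ be the centered normal densities with variances $1$ and $\rho^2$. Fix a Lipschitz function $\zeta$, compactly supported in $(-1/2,1/2)$, with $\int\zeta=0$ and $\zeta''=\zeta_1-c_2\delta_0$. Here $\delta_0$ is the Dirac mass, $c_2>0$ and $|\zeta_1|\le1/5$. Such a function is obtained by smoothly cutting off $-|x|$, correcting the integral with a smooth bump, and multiplying by a small constant.

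Put $h=\rho^{1-\epsilon}$ and $\pi_0=\rho^{\epsilon/2}$. Take $J=\lfloor1/h\rfloor$ disjoint open intervals of length $h$ in $[-1/2,1/2]$, with centers $x_j$. For $\omega\in[0,1]^J$, let
\[
f_\omega=\phi+\Psi_\omega,\qquad\Psi_\omega(x)=h^2\sum_{j=1}^J\omega_j\,\zeta\big((x-x_j)/h\big).
\]
On $[-1/2,1/2]$ we have $\phi''<-1/5$, so $f_\omega$ is concave there. It equals $\phi$ outside a compact subset of $(-1/2,1/2)$. For small $\rho$, it is therefore a log-concave density of the required class, with $\phi/2\le f_\omega\le1$. Let the $\omega_j$ be independent Bernoulli variables with mean $\pi_0$, and put $\bar f=\E f_\omega=f_{(\pi_0,\dots,\pi_0)}$.

\emph{Effect of the change.} The function $w_\rho(x)=\E(\rho N-|x|)_+$ satisfies $w_\rho''=\phi_\rho-\delta_0$. Hence
\[
\Psi_\omega*\phi_\rho-\Psi_\omega=\Psi_\omega''*w_\rho=-c_2h\sum_j\omega_jw_\rho(\cdot-x_j)+r_\omega,\qquad\|r_\omega\|\lesssim\rho^2 .
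\]
The squared norm of the first term on the right is of order $h^2\rho^3\sum_j\omega_j^2$. The lower bound holds because $w_\rho\ge0$. The upper bound follows from the Cauchy--Schwarz inequality and $\sum_jw_\rho(x-x_j)\lesssim\rho$. Also $\int(\phi*\phi_\rho-\phi)^2/\phi\lesssim\rho^4$.

With probability tending to one, $\sum_j\omega_j\ge\pi_0J/2$. For such $\omega$, Lemma \ref{conv}(ii) and $f_\omega\le1$ give
\begin{equation}\label{kinks}
I_2(f_\omega,\rho)\gtrsim\|f_\omega*\phi_\rho-f_\omega\|^2\gtrsim\pi_0h\rho^3=\rho^{4-\epsilon/2}.
\end{equation}
For the mean density, in contrast,
\begin{equation}\label{mean}
\int(\bar f*\phi_\rho-\bar f)^2/\bar f\lesssim\rho^4+\pi_0^2h\rho^3=2\rho^4 .
\end{equation}
Here we used that $1/\bar f$ is bounded on $[-1,1]$, and that $|\Psi_\omega*\phi_\rho(x)|\le\exp(-x^2/(8\rho^2))$ outside this interval.

\emph{Information about $\omega$.} Let $n=\lfloor c_3\rho^{-4}\rfloor$, with $c_3$ a small constant. The historical explanatory variables are independent of the responses and can be ignored. Let $P_0$ and $P_1$ be the laws of $(Y_1,\dots,Y_{m+n})$, averaged over $\omega$, without and with the change. Let $\bar P_0$ and $\bar P_1$ have the same historical marginal, followed by $n$ independent observations from $\bar f$ and $\bar f*\phi_\rho$, respectively.

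Under $P_0$ or $P_1$, let $\widehat\omega$ be the posterior mean of $\omega$ given the responses preceding some monitoring time. The next response has conditional density $f_{\widehat\omega}$ or $f_{\widehat\omega}*\phi_\rho$. Convolution does not increase the Kullback--Leibler divergence. So the divergence of this density from $\bar f$ or $\bar f*\phi_\rho$ is at most
\[
\int(f_{\widehat\omega}-\bar f)^2/\bar f\lesssim h^5\sum_j(\widehat\omega_j-\pi_0)^2 .
\]
The same computation shows that each observation carries mutual information at most $Ch^4$ about $\omega$. Write ${\cal I}$ for mutual information. By Pinsker's inequality and the independence of the $\omega_j$,
\[
2\sum_j\E(\widehat\omega_j-\pi_0)^2\le\sum_j{\cal I}(\omega_j;\text{past})\le{\cal I}(\omega;\text{past})\lesssim(m+n)h^4 .
\]
The chain rule now gives ${\rm KL}(P_i,\bar P_i)\lesssim n(m+n)h^9\le2c_3$ for $i=0,1$. By (\ref{mean}), we also have ${\rm KL}(\bar P_1,\bar P_0)\lesssim c_3$.

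For $c_3$ small, the total variation distance between $P_0$ and $P_1$ is therefore at most $1/8$, and so $P_1[\widehat k\le n]\le3/8$. For small $\rho$, there is then an $\omega$ which satisfies (\ref{kinks}) and for which the probability of $\{\widehat k\le n\}$ under the change is at most $1/2$.
\hfill$\blacksquare$

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et al.(2011)]{ACP} Arias-Castro, E., Cand\`es, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. \emph{Ann. Statist.} 39.
\bibitem[Bastian et al.(2026)]{BKL} Bastian, P., Kutta, T. and Langer, S. (2026). Sequential monitoring of concept drift with neural networks. arXiv:2612.01521.
\bibitem[Birg\'e(1983)]{Birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.
\bibitem[Carpentier et al.(2018)]{CCCTW} Carpentier, A., Collier, O., Comminges, L., Tsybakov, A. B. and Wang, Y. (2018). Minimax rate of testing in sparse linear regression. arXiv:1804.06494.
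\bibitem[Chen et al.(2022)]{CWS} Chen, Y., Wang, T. and Samworth, R. J. (2022). High-dimensional, multiscale online changepoint detection. \emph{J. R. Stat. Soc. B} 84.
\bibitem[Chesher(1984)]{Chesher} Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} 52.
\bibitem[Chu et al.(1996)]{CSW} Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. \emph{Econometrica} 64.
\bibitem[Ciuperca(2015)]{C15} Ciuperca, G. (2015). Real time change-point detection in a model by adaptive LASSO and CUSUM. \emph{J. SFdS} 156.
\bibitem[Ciuperca(2018)]{C18} Ciuperca, G. (2018). Test by adaptive LASSO quantile method for real-time detection of a change-point. \emph{Metrika} 81.
\bibitem[Ciuperca(2020)]{C20} Ciuperca, G. (2020). Real-time detection of a change-point in a linear expectile model. arXiv:2007.15137.
\bibitem[Collier et al.(2017)]{CCT} Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.
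\bibitem[Compton and Schramm(2026)]{CS} Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\bibitem[Donsker and Varadhan(1975)]{DV} Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28.
\bibitem[Gupta et al.(2022)]{GLPV} Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. \emph{NeurIPS} 35.
\bibitem[Hoeffding(1963)]{Hoeff} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem[Horv\'ath et al.(2004)]{HHKS} Horv\'ath, L., Hu\v{s}kov\'a, M., Kokoszka, P. and Steinebach, J. (2004). Monitoring changes in linear models. \emph{J. Statist. Plann. Inference} 126.
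\bibitem[Hyv\"arinen(2005)]{Hyv} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6.
\bibitem[Ingster et al.(2010)]{ITV} Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.
\bibitem[Kim and Samworth(2016)]{KS} Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44.
\bibitem[Le Cam(1973)]{LeCam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.
\bibitem[Lions and Villani(1995)]{LionsV} Lions, P.-L. and Villani, C. (1995). R\'egularit\'e optimale de racines carr\'ees. \emph{C. R. Acad. Sci. Paris} 321.
\bibitem[Liu et al.(2021)]{LGS} Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49.
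\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.
\bibitem[Moen(2025)]{Moen} Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
\bibitem[Wang and Gao(2026)]{WG} Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\bibitem[Wu et al.(2023)]{Wu} Wu, S., Diao, E., Banerjee, T., Ding, J. and Tarokh, V. (2023). Score-based quickest change detection for unnormalized models. \emph{AISTATS}.
\end{thebibliography}

\end{document}
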